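# Second-order stationarity in polynomial time: A proximal trust-region algorithm for nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PANTR algorithm of Bodard, Pas and Patrinos minimizes the sum of a smooth and a convex function by combining forward-backward and trust-region steps. Its convergence theorem guarantees first-order stationarity. We add a deterministic procedure that preserves the conclusions of that theorem. When the Hessian is Lipschitz, it also produces points whose curvature is almost nonnegative along *every* almost critical direction. The number of proximal evaluations and trust-region subproblems is polynomial in the dimension and the inverse tolerances, for every convex nonsmooth term and without strict complementarity. Earlier methods with this guarantee have running time bounds exponential in the number of constraints, even for boxes. The procedure may increase the cost slightly, and we show that this is unavoidable unless P = NP.

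## I. Introduction

### A. Background and motivation

Nonlinear model predictive control and augmented Lagrangian methods lead to nonconvex problems with simple convex constraints. PANOC [2] and PANTR [1] solve them by accelerating forward-backward (FB) iterations. PANTR uses trust-region (TR) subproblems in order to benefit from negative curvature. Its convergence theorem [1, Thm. 2], however, establishes only first-order stationarity, as does the global theory of related solvers [3], [4].

Second-order guarantees for such problems come in three kinds. The first assumes nondegeneracy at the limit, so that the problem is locally equivalent to a smooth one [5], [6]. The second relaxes the curvature condition. It tests only the active face [7], or uses a rescaled Hessian [8]–[10] or an averaged one [11]. The maximizer $0$ of $-x^2$ on $[0,1]$ passes the face and rescaled tests.

The third kind tests all feasible directions along which the linearized cost does not increase. This is the notion studied here. Mokhtari, Ozdaglar and Jadbabaie [12] attain a version of it, given an oracle that approximately solves nonconvex quadratic programs over the feasible set. Nouiehed, Lee and Razaviyayn [13] prove that checking it at a given point is NP-hard.

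The closest earlier result is the TR method of Nouiehed and Razaviyayn [14] for linear constraints. For first- and second-order tolerances $\varepsilon_g,\varepsilon_H$, it needs $\tilde O(\max\{\varepsilon_g^{-3/2},\varepsilon_H^{-3}\})$ iterations, each at a cost exponential in the number of constraints. The task is accordingly described as intractable in [7]. The complexity of stationarity at exponentially small tolerances is a separate question, treated in [15], [16].

We show that finding such a point is tractable, although checking an arbitrary point is not. The algorithm moves to a point where the almost critical directions are enclosed in a parallelepiped, a small copy of which is usable in both directions. There, one TR subproblem either yields descent or certifies stationarity.

The ingredients have precedents. Enclosing a convex set between homothetic ellipsoids by centering is central to interior-point theory [17], and was applied to nonconvex quadratic programs by Ye [18]. Obtaining an enclosure by maximizing a determinant is the idea behind Auerbach bases and barycentric spanners [19]. We combine these ideas in a composite problem that requires only the original proximal mapping, and no barrier for the feasible set.

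### B. Contributions

(*i*) We give a deterministic procedure that reaches approximate second-order stationarity with polynomially many FB and TR steps, for an arbitrary convex nonsmooth term (Theorem 1). To our knowledge, no polynomial bound was previously established even for box constraints. (*ii*) We embed the procedure in PANTR and obtain a strengthening of [1, Thm. 2] (Theorem 2). (*iii*) We show that the number of derivative evaluations can match the tolerance exponents of [14], up to a factor polynomial in the dimension (Corollary 1). (*iv*) We prove that neither the small cost increase nor the dependence on the dimension can be removed (Proposition 1).

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The proximal mapping is $\operatorname{prox}_{h}(x)=\arg\min_u\{h(u)+\frac12\|u-x\|^2\}$. Complexity is measured in real arithmetic, by counting oracle calls, singular value decompositions and symmetric eigenvalue problems of order $n$.

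## II. Problem statement and preliminaries

We consider

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x).$$

The assumptions of [1] are in force throughout.

**(A1)** $\nabla f$ is $L$-Lipschitz with $L>0$, $g$ is proper, lower semicontinuous and convex, and $\inf\varphi>-\infty$.

The second-order statements also use the following.

**(A2)** $f$ is twice differentiable and $\nabla^2f$ is $M$-Lipschitz.

When (A2) is not assumed, $M\ge0$ is an arbitrary parameter. We put $K=\max\{L,M\}$.

### A. Forward-backward schemes

Fix $\gamma\in(0,1/L)$ and let $\beta=(1-\gamma L)/2$. The FB operator, its residual and the forward-backward envelope are

$$T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)),\qquad R_\gamma(x)=\tfrac1\gamma\big(x-T_\gamma(x)\big),$$

$$\varphi_\gamma(x)=\min_u\Big\{f(x)+\langle\nabla f(x),u-x\rangle+g(u)+\tfrac1{2\gamma}\|u-x\|^2\Big\}.$$

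By [20, Prop. 2.2], every $x$ satisfies

$$\varphi(T_\gamma(x))+\gamma\beta\|R_\gamma(x)\|^2\le\varphi_\gamma(x)\le\varphi(x).\tag{1}$$

A PANTR iteration computes $\hat x_k=T_\gamma(x_k)$ and then tries a TR step. Its acceptance test ensures

$$\varphi_\gamma(x_{k+1})\le\varphi_\gamma(\hat x_k).\tag{2}$$

Theorem 2 of [1] states that $\varphi_\gamma(x_k)$ is nonincreasing and convergent, that the residuals are square summable, and that all cluster points are fixed points of $T_\gamma$. For bounded iterates it also gives convergence of $\varphi(\hat x_k)$.

### B. Second-order stationarity

For $x\in\operatorname{dom}g$, define

$$\ell_x(d)=\langle\nabla f(x),d\rangle+g(x+d)-g(x).$$

**Definition 1.** A point $x\in\operatorname{dom}g$ is *$(\delta,\varepsilon)$-second-order stationary* if every $d$ with $\|d\|\le1$ satisfies

$$\ell_x(d)\ge-\delta,\tag{3a}$$

$$\ell_x(d)\le\delta\ \Longrightarrow\ \langle d,\nabla^2f(x)d\rangle\ge-\varepsilon.\tag{3b}$$

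For an indicator function $g$, the notion in [13], [14] imposes the curvature bound only when $\ell_x(d)\le0$. Definition 1 therefore implies it for all $\varepsilon_g\ge\delta$ and $\varepsilon_H\ge\varepsilon$. For a bounded feasible set rescaled to diameter one, it also implies the notions of [12] and [7, Def. 4].

## III. PANTR with spreading

We first lift the problem to $2n$ copies of the variable, which are rewarded for spreading apart. We show that approximate first-order stationarity of the lifted problem encloses the almost critical directions, and we formulate a TR subproblem on the enclosure. We then insert the resulting procedure into PANTR and reduce its number of derivative evaluations.

Fix $\varepsilon\in(0,L]$ and define

$$s=\min\Big\{\frac{\varepsilon}{32K},\ \frac1{36n^{3/2}}\Big\},\qquad\bar\delta(\varepsilon)=\frac{\varepsilon s}{500n}.$$

For $\delta\in(0,\bar\delta(\varepsilon)]$, put

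$$\mu=\frac\delta2,\qquad\eta=\frac{\mu}{6\sqrt n\,L},\qquad\xi(\delta)=\frac\mu2\Big(1+\log\frac L\mu\Big).$$

These choices give

$$\mu\le L,\qquad n\mu\le\frac{\varepsilon s}{1000},\qquad\eta\le\frac s2,\qquad\xi(\delta)\le\sqrt{\mu L}\le\sqrt{n\mu K}\le\frac\varepsilon{178}.\tag{4}$$

### A. The lifted problem

A *configuration* $X=(x_i^+,x_i^-)_{i=1}^n$ consists of $2n$ points of $\mathbb R^n$. We write $\operatorname{avg}_X$ for the average over these points and use the Euclidean norm $\|X\|^2=\operatorname{avg}_X\|x\|^2$. Define

$$c(X)=\operatorname{avg}_Xx,\qquad\operatorname{Var}X=\|X\|^2-\|c(X)\|^2.$$

Let $A(X)$ be the $n\times n$ matrix with columns $a_i=\frac12(x_i^+-x_i^-)$. The parallelogram identity gives

$$\tfrac1n\|A(X)\|_F^2\le\operatorname{Var}X.\tag{5}$$

For an invertible $n\times n$ matrix $Y$, the merit function is

$$\Phi(X,Y)=f(c(X))+\operatorname{avg}_Xg+\frac\mu2\operatorname{Var}X+\frac L{2n}\|A(X)-Y\|_F^2-\frac\mu n\log|\det Y|.$$

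The matrix $Y$ is an invertible substitute for $A(X)$, which may be singular.

**Lemma 1.** *We have $\Phi(X,Y)\ge\varphi(c(X))+\mu/8$. Moreover, if $A=A(X)=U\operatorname{diag}(\sigma_i)V^\top$ is a singular value decomposition, then $\Phi(X,\cdot)$ is minimized by*

$$Y=U\operatorname{diag}(\tau_i)V^\top,\qquad\tau_i=\tfrac12\Big(\sigma_i+\sqrt{\sigma_i^2+4\mu/L}\Big).\tag{6}$$

*This matrix satisfies*

$$L(Y-A)=\mu Y^{-\top},\quad\|Y^{-1}\|\le\sqrt{L/\mu},\quad\|AY^{-1}\|\le1,\quad\|Y^{-1}A\|\le1.\tag{7}$$

*Proof.* By convexity, the first two terms of $\Phi$ sum to at least $\varphi(c(X))$. By (5) and $\mu\le L$, the next two sum to at least $\frac\mu{4n}\|Y\|_F^2$. The first claim follows by applying $\tau^2/4-\log\tau\ge\frac12(1-\log2)\ge\frac18$ to each singular value of $Y$.

For a matrix $Y$ with ordered singular values $\tau_i$, von Neumann's trace inequality gives $\|A-Y\|_F^2\ge\sum_i(\sigma_i-\tau_i)^2$, with equality when the singular vectors agree. It remains to minimize $\frac L2(\tau_i-\sigma_i)^2-\mu\log\tau_i$ for each $i$. The minimizer solves $L(\tau_i-\sigma_i)=\mu/\tau_i$, which gives (6). This equation and $\tau_i\ge\max\{\sigma_i,\sqrt{\mu/L}\}$ give (7). ∎

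Algorithm 1 alternates the update (6) with an FB step on $\Phi(\cdot,Y)$. When the FB step is short, it solves a TR subproblem.

---

**Algorithm 1** Spread$(x,\delta,\varepsilon)$, for $x\in\operatorname{dom}g$

Set all points of $X$ equal to $x$, and repeat the following *sweep*.

1. Put $c=c(X)$, compute $Y$ by (6), and let $w_1,\dots,w_n$ be the columns of $Y^{-\top}$. Select a vector $G$ and a symmetric matrix $H$ with
$$\|G-\nabla f(c)\|\le L\eta/2,\qquad\|H-\nabla^2f(c)\|\le\varepsilon/64.\tag{8}$$
Without (A2), any symmetric $H$ is allowed.

2. Compute the configuration $\tilde X$ with points
$$\tilde x_i^\pm=\operatorname{prox}_{g/(2L)}\Big(x_i^\pm-\tfrac1{2L}\big[G+\mu(x_i^\pm-c)\mp\mu w_i\big]\Big).$$
If $\|\tilde X-X\|>\eta$, set $X\leftarrow\tilde X$ and start the next sweep.

3. Put $\tilde c=c(\tilde X)$ and $\tilde A=A(\tilde X)$. Compute a solution $t$ of
$$\operatorname*{minimize}_{t\in\mathbb R^n}\ q(t):=\langle\tilde At,H\tilde At\rangle\quad\text{subject to}\quad\|\tilde At\|^2+\frac{\|t\|^2}{81n}\le4.\tag{9}$$
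If $q(t)\ge-\varepsilon/2$, **return** $\tilde c$.

4. Put $\theta_i=ns|t_i|$ and form $X^\circ$ from $\tilde X$ as follows. If $t_i\ge0$, move $\tilde x_i^-$ a fraction $\theta_i$ of the way to $\tilde x_i^+$. Otherwise, move $\tilde x_i^+$ that fraction of the way to $\tilde x_i^-$. Put $Y^\circ=Y\operatorname{diag}(1-\theta_i)$. If
$$\Phi(X^\circ,Y^\circ)\le\Phi(\tilde X,Y)-\varepsilon s^2/16,\tag{10}$$
set $X\leftarrow X^\circ$. Otherwise, **return** $\tilde c$.

---

Exact derivatives satisfy (8); the tolerances are needed only in Section III-E. Problem (9) is a TR subproblem without a linear term, and so reduces to a symmetric eigenvalue problem. Its feasible points satisfy

$$\|\tilde At\|\le2,\qquad\|t\|\le18\sqrt n,\qquad\|t\|_1\le18n.\tag{11}$$

In particular $\theta_i\le\frac12$. Hence $Y^\circ$ is invertible and all points remain in $\operatorname{dom}g$.

### B. Enclosing the critical directions

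For a sweep that reaches step 3, define

$$h(z)=\ell_{\tilde c}(z-\tilde c)+\tfrac\mu2\|z-\tilde c\|^2.$$

This function is $\mu$-strongly convex, and $h(\tilde c)=0$.

**Lemma 2.** *If $\|\tilde X-X\|\le\eta$, then:*

*(a) $\|\tilde A-Y\|\le\frac76\sqrt{\mu/L}$, $\ \|\tilde AY^{-1}\|\le\frac76$ and $\|Y^{-1}\tilde A\|\le\frac76$;*

*(b) $h\ge-\frac32\mu$ everywhere, and $|h(\tilde x_i^+)-h(\tilde x_i^-)|\le3\mu$ for all $i$;*

*(c) $\|Y^{-1}d\|_\infty\le6+h(\tilde c+d)/\mu$ for all $d\in\mathbb R^n$.*

*Proof.* By (5) and $\mu\le L$,

$$\|\tilde A-A(X)\|\le\sqrt n\,\eta=\frac\mu{6L}\le\frac16\sqrt{\mu/L}.$$

Together with (7), this proves (a).

The optimality condition for step 2 is

$$2L(x_i^\pm-\tilde x_i^\pm)-G-\mu(x_i^\pm-c)\pm\mu w_i\in\partial g(\tilde x_i^\pm).$$

Consequently $\pm\mu w_i+e_i^\pm\in\partial h(\tilde x_i^\pm)$, where

$$e_i^\pm=\nabla f(\tilde c)-G+(2L-\mu)(x_i^\pm-\tilde x_i^\pm)+\mu(c-\tilde c).$$

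Each point, and hence the center, moves by at most $\sqrt{2n}\,\eta$. Therefore

$$\|e_i^\pm\|\le\tfrac12L\eta+3L\sqrt{2n}\,\eta\le\Big(\tfrac1{12}+\tfrac1{\sqrt2}\Big)\mu\le0.8\mu.$$

By strong convexity and Young's inequality, every $z$ satisfies

$$h(z)\ge h(\tilde x_i^\pm)\pm\mu\langle w_i,z-\tilde x_i^\pm\rangle-\frac{\|e_i^\pm\|^2}{2\mu},$$

and the subtracted term is at most $\mu/3$. Write $\tilde x_i^\pm=m_i\pm\tilde a_i$. By (a), $\langle w_i,\tilde a_i\rangle=(Y^{-1}\tilde A)_{ii}\le\frac76$. Thus

$$h(z)\ge h(\tilde x_i^\pm)\pm\mu\langle w_i,z-m_i\rangle-\tfrac32\mu.\tag{12}$$

Averaging over the two signs gives

$$h(z)\ge\tfrac12\big(h(\tilde x_i^+)+h(\tilde x_i^-)\big)-\tfrac32\mu.$$

Averaging next over $i$ and using convexity gives $h(z)\ge h(\tilde c)-\frac32\mu=-\frac32\mu$. Taking instead $z=\tilde x_i^+$ and $z=\tilde x_i^-$ gives the second part of (b).

Finally, (12) and $h(\tilde x_i^\pm)\ge-\frac32\mu$ yield

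$$\mu|\langle w_i,z-m_i\rangle|\le h(z)+3\mu.$$

Apply this at $z=\tilde c+d$ and at $z=\tilde c$. Since $(Y^{-1}d)_i=\langle w_i,d\rangle$, the triangle inequality proves (c). ∎

### C. Trust-region updates

Both outcomes of the test in step 3 are conclusive.

**Lemma 3.** *Assume (A2), suppose that $\|\tilde X-X\|\le\eta$, and let $t$ solve (9).*

*(a) If $q(t)\ge-\varepsilon/2$, then $\tilde c$ satisfies (3b).*

*(b) If $q(t)<-\varepsilon/2$, then (10) holds.*

*Proof.* Let $B=\nabla^2f(\tilde c)$. By (8) and (4), $\|H-B\|\le\varepsilon/64+M\eta\le\varepsilon/32$. By (11), every $u$ feasible for (9) therefore satisfies

$$|q(u)-\langle\tilde Au,B\tilde Au\rangle|\le\varepsilon/8.\tag{13}$$

(a) Let $\|d\|\le1$ and $\ell_{\tilde c}(d)\le\delta=2\mu$. Then $h(\tilde c+d)\le\frac52\mu$. For $u=Y^{-1}d$, Lemma 2 gives

$$\|u\|\le9\sqrt n,\qquad\|\tilde Au\|\le\tfrac76,\qquad\|d-\tilde Au\|=\|(Y-\tilde A)u\|\le\tfrac{21}2\sqrt{n\mu/L}.$$

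Hence $u$ is feasible for (9), and $q(u)\ge-\varepsilon/2$. Using (13), $\|B\|\le L$ and (4),

$$\begin{aligned}\langle d,Bd\rangle&\ge\langle\tilde Au,B\tilde Au\rangle-L\|d-\tilde Au\|\,\|d+\tilde Au\|\\&\ge-\tfrac58\varepsilon-23\sqrt{n\mu L}\ \ge\ -\varepsilon.\end{aligned}$$

(b) Step 4 moves the center by $p=s\tilde At$. By (11) and (13),

$$\|p\|\le2s,\qquad\langle p,Bp\rangle\le-\tfrac38\varepsilon s^2.$$

It also multiplies the $i$th columns of $\tilde A$ and $Y$ by $1-\theta_i$. The fourth term of $\Phi$ therefore does not increase. Since $\theta_i\le\frac12$, the fifth increases by

$$-\frac\mu n\sum_i\log(1-\theta_i)\le\frac{2\mu}n\sum_i\theta_i=2\mu s\|t\|_1.$$

At $\tilde X$, the first three terms of $\Phi$ sum to $\varphi(\tilde c)+\operatorname{avg}_{\tilde X}h$. At $X^\circ$, Taylor's inequality and $\operatorname{Var}X^\circ\le\operatorname{avg}_{X^\circ}\|x-\tilde c\|^2$ bound their sum by

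$$\varphi(\tilde c)+\operatorname{avg}_{X^\circ}h+\tfrac12\langle p,Bp\rangle+\tfrac M6\|p\|^3.$$

Convexity of $h$ and Lemma 2(b) give

$$\operatorname{avg}_{X^\circ}h-\operatorname{avg}_{\tilde X}h\le\frac1{2n}\sum_i3\mu\theta_i=\tfrac32\mu s\|t\|_1.$$

Adding these estimates and using (11) and (4),

$$\begin{aligned}\Phi(X^\circ,Y^\circ)-\Phi(\tilde X,Y)&\le-\tfrac3{16}\varepsilon s^2+\tfrac43Ms^3+63n\mu s\\&\le\Big(-\tfrac3{16}+\tfrac1{24}+\tfrac{63}{1000}\Big)\varepsilon s^2\le-\tfrac1{16}\varepsilon s^2.\qquad∎\end{aligned}$$

**Theorem 1.** *Let $x\in\operatorname{dom}g$, $0<\varepsilon\le L$ and $0<\delta\le\bar\delta(\varepsilon)$. Put $\Gamma_x=\varphi(x)-\inf\varphi+\xi(\delta)$. Algorithm 1 terminates after at most*

$$1+288\,nL\Gamma_x\,\delta^{-2}$$

*sweeps. Its output $z$ satisfies (3a) and $\varphi(z)\le\varphi(x)+\xi(\delta)$. Under (A2), $z$ is $(\delta,\varepsilon)$-second-order stationary.*

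*Proof.* After the first execution of step 1, all singular values of $Y$ equal $\sqrt{\mu/L}$, so $\Phi=\varphi(x)+\xi(\delta)$. By Lemma 1, later executions of step 1 do not increase $\Phi$, and $\Phi\ge\inf\varphi$ throughout.

Fix a sweep. Let $S$ be the smooth part of $\Phi(\cdot,Y)$ and put $D=\tilde X-X$. By (7), the gradient of $S$ at $X$, for the averaged inner product, has components

$$\nabla f(c)+\mu(x_i^\pm-c)\mp\mu w_i.$$

Let $\mathcal G$ be the same configuration with $G$ in place of $\nabla f(c)$. From (5) and $\mu\le L$ we obtain

$$S(\tilde X)\le S(X)+\langle\nabla S(X),D\rangle+L\|D\|^2.$$

The optimality condition for step 2 and convexity of $g$ give

$$\operatorname{avg}_{\tilde X}g\le\operatorname{avg}_Xg-\langle\mathcal G,D\rangle-2L\|D\|^2.$$

Adding these inequalities and using (8),

$$\Phi(\tilde X,Y)\le\Phi(X,Y)-L\|D\|^2+\tfrac12L\eta\|D\|.\tag{14}$$

We claim that every nonterminal sweep decreases $\Phi$ by at least

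$$\tfrac12L\eta\max\{\eta,\lambda\},\tag{15}$$

where $\lambda$ is the distance between the centers before and after the sweep. If $\|D\|>\eta$, this follows from (14) and $\lambda\le\|D\|$. Otherwise (10) holds and $\max\{\eta,\lambda\}\le\eta+2s\le3s$. By (14), (10), (4) and $L\eta\le\mu/6$, the decrease is then at least

$$\tfrac1{16}\varepsilon s^2-\tfrac12L\eta^2\ge62\mu s-\mu s\ge\tfrac32L\eta s.$$

This proves the claim. There are therefore at most $2\Gamma_x/(L\eta^2)=288\,nL\Gamma_x/\delta^2$ nonterminal sweeps.

In the terminal sweep $\|D\|\le\eta$. Lemma 1 and (14) give

$$\varphi(z)\le\Phi(X,Y)+\tfrac12L\eta^2-\tfrac\mu8\le\varphi(x)+\xi(\delta).$$

Lemma 2(b) gives $\ell_z(d)\ge-\frac32\mu-\frac12\mu=-\delta$ for $\|d\|\le1$, which is (3a). Under (A2), Lemma 3(b) excludes termination in step 4, and Lemma 3(a) gives (3b). ∎

For prescribed tolerances $\varepsilon_g>0$ and $\varepsilon_H\in(0,L]$, take $\varepsilon=\varepsilon_H$ and $\delta=\min\{\varepsilon_g,\bar\delta(\varepsilon_H)\}$. The number of sweeps is then

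$$O\Big(1+L\Gamma_x\big(n\,\varepsilon_g^{-2}+n^3K^2\varepsilon_H^{-4}+n^6\varepsilon_H^{-2}\big)\Big).$$

Each sweep uses $2n$ proximal evaluations, one singular value decomposition and at most one TR subproblem. For $\varepsilon_H=\sqrt{\varepsilon_g}$, the dependence on the tolerance is $\varepsilon_g^{-2}$. This is the order that the proof of [1, Thm. 2] yields for first-order stationarity alone.

### D. Globalization

Algorithm 2 runs PANTR until the residual falls below a threshold, calls Algorithm 1, and tightens the tolerances. Fix $\varepsilon_0\in(0,L]$, and set $\varepsilon_j=2^{-j}\varepsilon_0$ and $\delta_j=\bar\delta(\varepsilon_j)$.

---

**Algorithm 2** PANTR with spreading

Choose $x_0\in\mathbb R^n$ and set $j=0$. For $k=0,1,\dots$:

1. Compute $\hat x_k=T_\gamma(x_k)$.
2. If $\|R_\gamma(x_k)\|>\delta_j$, obtain $x_{k+1}$ by the TR update of [1], or by any update satisfying (2), such as $x_{k+1}=\hat x_k$.
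3. Otherwise, compute $z_j=\text{Spread}(\hat x_k,\delta_j,\varepsilon_j)$, set $x_{k+1}=z_j$, and increase $j$ by one.

In the *monotone variant*, step 3 takes for $x_{k+1}$ whichever of $z_j$ and $\hat x_k$ has the smaller value of $\varphi_\gamma$.

---

Let $j(k)$ be the value of $j$ at the start of iteration $k$, and put

$$\Xi_k=\sum_{j\ge j(k)}\xi(\delta_j),\qquad\Gamma=\varphi_\gamma(x_0)-\inf\varphi+\Xi_0.$$

By (4), $\Xi_0\le\varepsilon_0/89$. The following is our main result.

**Theorem 2.** *Both variants of Algorithm 2 have the following properties.*

*(i) The sequence $\varphi_\gamma(x_k)+\Xi_k$ is nonincreasing, and $\Xi_k\to0$. In the monotone variant, $\varphi_\gamma(x_k)$ itself is nonincreasing.*

*(ii) The sequences $R_\gamma(x_k)$ and $R_\gamma(\hat x_k)$ are square summable.*

*(iii) The sequences $(x_k)$ and $(\hat x_k)$ have the same cluster points. These, and the cluster points of the infinite sequence $(z_j)$, are fixed points of $T_\gamma$.*

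*(iv) The sequences $\varphi_\gamma(x_k)$, $\varphi(\hat x_k)$ and $\varphi(z_j)$ have a common finite limit, whether or not the iterates are bounded.*

*If (A2) holds, then in addition:*

*(v) Each $z_j$ is $(\delta_j,\varepsilon_j)$-second-order stationary. It is obtained after at most $\Gamma/(\gamma\beta\delta_j^2)$ executions of step 2 and a total of at most $j+1+384\,nL\Gamma/\delta_j^2$ sweeps.*

*(vi) If $g$ is polyhedral and $z$ is a cluster point of $(z_j)$, then $\nabla^2f(z)$ is positive semidefinite on the subspace $\mathcal V=\{d:g'(z;d)=-g'(z;-d)\in\mathbb R\}$.*

*Proof.* By (1), (2) and Theorem 1, each iteration satisfies

$$\varphi_\gamma(x_{k+1})-(\Xi_k-\Xi_{k+1})\le\varphi(\hat x_k)\le\varphi_\gamma(x_k)-\gamma\beta\|R_\gamma(x_k)\|^2.\tag{16}$$

In the monotone variant, this also holds without the term $\Xi_k-\Xi_{k+1}$. Since $\varphi_\gamma\ge\inf\varphi$ by (1), summation gives

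$$\gamma\beta\sum_k\|R_\gamma(x_k)\|^2\le\Gamma.\tag{17}$$

Step 3 is therefore executed infinitely often, so $\Xi_k\to0$. This proves (i).

The map $R_\gamma$ is $(3/\gamma)$-Lipschitz, and $\|\hat x_k-x_k\|=\gamma\|R_\gamma(x_k)\|$. Hence $\|R_\gamma(\hat x_k)\|\le4\|R_\gamma(x_k)\|$, and (ii) follows from (17).

The same two facts prove the claims about $(x_k)$ and $(\hat x_k)$ in (iii). Suppose that $z_j\to z$ along a subsequence, and let $\|u-z\|<1$. For large $j$ in that subsequence, (3a) gives

$$g(z_j)\le g(u)+\langle\nabla f(z_j),u-z_j\rangle+\delta_j.$$

Lower semicontinuity yields $g(z)\le g(u)+\langle\nabla f(z),u-z\rangle$. By convexity, $-\nabla f(z)\in\partial g(z)$, that is, $T_\gamma(z)=z$.

By (i), $\varphi_\gamma(x_k)$ converges. Claim (iv) follows from (16) and from the inequalities

$$\varphi_\gamma(x_{k+1})\le\varphi(z_j)\le\varphi(\hat x_k)+\xi(\delta_j),$$

which hold at the iteration that computes $z_j$.

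The stationarity assertion in (v) is part of Theorem 1. Each execution of step 2 before $z_j$ is computed has residual larger than $\delta_j$, so (17) bounds their number. By (16), every call to Algorithm 1 has $\Gamma_x\le\Gamma$. Since $\delta_{i+1}\le\delta_i/2$, we have $\sum_{i\le j}\delta_i^{-2}\le\frac43\delta_j^{-2}$. Summing the bounds of Theorem 1 completes (v).

For (vi), polyhedrality provides $r\in(0,1]$ such that $g(z+u)=g(z)+g'(z;u)$ whenever $\|u\|\le2r$. Sublinearity gives $g'(z;u+d)=g'(z;u)+g'(z;d)$ for $d\in\mathcal V$. Thus, if $\|z_j-z\|\le r$, $d\in\mathcal V$ and $\|d\|\le r$, then

$$\ell_{z_j}(d)+\ell_{z_j}(-d)=0.$$

Condition (3b) applies to at least one of $\pm d$ and gives $\langle d,\nabla^2f(z_j)d\rangle\ge-\varepsilon_j$. Passing to the limit along the subsequence proves (vi). ∎

### E. Reusing derivatives

Evaluation bounds for constrained problems are commonly obtained by doing the inner work on a Taylor model [21]. Condition (8) permits this here, while the inner work remains polynomial.

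**Corollary 1.** *Under (A2), Algorithm 1 can be run with no evaluations of $f$ and at most*

$$1+84\,n^{3/4}\sqrt M\,\Gamma_x\,\delta^{-3/2}$$

*evaluations of $(\nabla f,\nabla^2f)$. All conclusions of Theorem 1 remain valid.*

*Proof.* By Lemma 3(b), test (10) can be omitted. Put $r=\sqrt{L\eta/M}$, with $r=\infty$ if $M=0$. Keep an anchor $b$, initially equal to $x$, and reset it to $c$ at the start of any sweep with $\|c-b\|>r$. Use

$$G=\nabla f(b)+\nabla^2f(b)(c-b),\qquad H=\nabla^2f(b).$$

The two errors are at most $Mr^2/2=L\eta/2$ and $Mr\le\sqrt{K\mu}\le\varepsilon/64$, and both vanish if $M=0$. Thus (8) holds.

By (15), the centers travel a total distance of at most $2\Gamma_x/(L\eta)$. The anchor is therefore reset at most $2\Gamma_x\sqrt M\,(L\eta)^{-3/2}$ times. Substituting $L\eta=\delta/(12\sqrt n)$ gives the bound. ∎

With $\delta=\min\{\varepsilon_g,\bar\delta(\varepsilon_H)\}$ and $\varepsilon_H\le\min\{1,L\}$, the count is $O(\max\{\varepsilon_g^{-3/2},\varepsilon_H^{-3}\})$, with a factor polynomial in $n$, $K$ and $\Gamma_x$.

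## IV. Applications and limitations

### Problem classes

Theorem 2 covers the box constraints and $\ell_1$ penalties treated in [1]. For these, $\mathcal V$ is spanned by the coordinates of $z$ that are strictly between their bounds or nonzero, respectively. Algorithm 1 uses no Jacobian of the proximal mapping, so the idempotence assumption of [1, Thm. 1] is not needed. Parts (i)–(v) thus apply equally to general polyhedra, semidefinite constraints, and group or nuclear norm penalties.

### Lower bounds

The point returned by Algorithm 1 may cost slightly more than its starting point, and the bound on the work depends on $n$. Both features are necessary, even for the weaker notion of [13], [14]. Part (a) adapts a familiar copositivity reduction; compare [13], [23].

**Proposition 1.** *Consider algorithms that receive a feasible point $x_0$ and return an $(\varepsilon_g,\varepsilon_H)$-second-order stationary point $z$ in the sense of [13], [14].*

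*(a) Unless P = NP, no such algorithm for box-constrained quadratic programs guarantees $\varphi(z)\le\varphi(x_0)$ in time polynomial in the input size, $L$, $1/\varepsilon_g$ and $1/\varepsilon_H$.*

*(b) Let $L=1$ and $\varepsilon_H<1$. A deterministic algorithm for arbitrary compact convex constraints, accessing $g$ only through its values and proximal mapping, needs at least $n$ queries in the worst case.*

*Proof.* (a) Take a graph on $n$ vertices with adjacency matrix $E$ and stability number $\alpha$, and an integer $1\le k\le n$. The Motzkin–Straus theorem [22] states that the minimum of $\langle d,(I+E)d\rangle$ over the unit simplex is $1/\alpha$. Put

$$Q=(k-\tfrac12)(I+E)-\mathbf 1\mathbf 1^\top.$$

Minimize $f(x)=\frac12\langle x,Qx\rangle$ over $[0,1]^n$ from $x_0=0$, with $\varepsilon_g=\varepsilon_H=1/(4n)$. One can take $L=n^2+n$.

If $\alpha<k$, then $f$ is positive at every nonzero feasible point, so the output must be $0$. If $\alpha\ge k$, some $d$ in the simplex satisfies $\ell_0(d)=0$ and $\langle d,Qd\rangle\le-1/(2n)$, so the output cannot be $0$. The algorithm would therefore decide whether $\alpha\ge k$.

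(b) Let $f(x)=-\frac12\|x\|^2$, $x_0=0$, and let $g$ be the indicator of $\{0\}$. The output must be $0$. If fewer than $n$ queries were made, choose a unit vector $e$ orthogonal to all query points. The indicator of the segment $[0,e]$ gives the same answers, hence the same output. For that problem, $d=e$ violates the curvature condition at $0$. ∎

Part (a) applies to the feasible points $\hat x_k$ of the original PANTR, since (1) and (2) give $\varphi(\hat x_k)\le\varphi(x_0)$. Some modification of that method is therefore necessary for a polynomial-time guarantee, unless P = NP.

### Scope of the guarantee

Definition 1 is a condition at the returned point. It does not assert proximity to a local minimizer, which is NP-hard to achieve for quadratic programs over polytopes [23]. For cluster points we prove the subspace condition (vi), and we do not claim the exact condition on the whole critical cone. A similar limitation is known for barrier methods [24].

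Definition 1 also ignores the curvature of $g$. For nonpolyhedral $g$, our result therefore complements the envelope-based guarantees of [5].

## V. Conclusion

We have extended the first-order convergence theorem of PANTR to a second-order guarantee with polynomial complexity. It covers all almost critical directions, holds for every convex nonsmooth term, and needs no nondegeneracy assumption. A lifted FB iteration encloses these directions, so that one TR subproblem replaces the search over active sets. The constants have not been optimized, and the practical performance of the procedure has not been tested.

## References

[1] A. Bodard, P. Pas, P. Patrinos, "PANTR: A proximal algorithm with trust-region updates for nonconvex constrained optimization," arXiv:2306.17119, 2023.

[2] L. Stella, A. Themelis, P. Sopasakis, P. Patrinos, "A simple and efficient algorithm for nonlinear model predictive control," *IEEE CDC*, 2017.

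[3] W. Ouyang, A. Milzarek, "A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization," arXiv:2106.09340, 2021.

[4] A. Bodard, P. Pas, A. Themelis, P. Patrinos, "PANOC-lite: A simpler and more efficient algorithm for composite minimization," arXiv:2604.14503, 2026.

[5] A. Bodard, M. Ahookhosh, P. Patrinos, "Second-order methods for provably escaping strict saddle points in composite nonconvex and nonsmooth optimization," preprint, 2025.

[6] D. Davis, D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," *Found. Comput. Math.*, 2022.

[7] S. Lu, M. Razaviyayn, B. Yang, K. Huang, M. Hong, "SNAP: Finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems," arXiv:1907.04450, 2019.

[8] Y. Xie, S. J. Wright, "Complexity of a projected Newton-CG method for optimization with bounds," arXiv:2103.15989, 2021.

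[9] G. Haeser, H. Liu, Y. Ye, "Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary," *Math. Program.*, 2019.

[10] P. Dvurechensky, M. Staudigl, "Barrier algorithms for constrained non-convex optimization," *ICML*, 2024.

[11] J. Guan, A. M.-C. So, "On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs," arXiv:2607.24122, 2026.

[12] A. Mokhtari, A. Ozdaglar, A. Jadbabaie, "Escaping saddle points in constrained optimization," *NeurIPS*, 2018.

[13] M. Nouiehed, J. D. Lee, M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024, 2018.

[14] M. Nouiehed, M. Razaviyayn, "A trust region method for finding second-order stationarity in linearly constrained nonconvex optimization," *SIAM J. Optim.*, 2020.

[15] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani, "The complexity of computing KKT solutions of quadratic programs," *STOC*, 2024.

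[16] A. Kontogiannis, I. Panageas, V. Pollatos, "The computational complexity of avoiding strict saddle points in constrained optimization," arXiv:2604.02285, 2026.

[17] Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[18] Y. Ye, "On affine scaling algorithms for nonconvex quadratic programming," *Math. Program.*, 1992.

[19] B. Awerbuch, R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

[20] L. Stella, A. Themelis, P. Patrinos, "Forward-backward quasi-Newton methods for nonsmooth optimization problems," *Comput. Optim. Appl.*, 2017.

[21] C. Cartis, N. I. M. Gould, Ph. L. Toint, "An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity," *IMA J. Numer. Anal.*, 2012.

[22] T. S. Motzkin, E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, 1965.

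[23] A. A. Ahmadi, J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Math. Program.*, 2022.

[24] N. I. M. Gould, Ph. L. Toint, "A note on the convergence of barrier algorithms to second-order necessary points," *Math. Program.*, 1999.
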